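\documentclass[aps,pra,onecolumn,amsmath,amssymb,amsfonts]{revtex4-2}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{How Often Must Quantum Sampling Turn Back?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulated annealing and the quantum Zeno method visit a sequence of Markov chains once, in order. The faster quantum sampling algorithm of Wocjan and Abeyesinghe keeps returning to the previous chain. We determine how many such returns are needed. For $r+1$ chains with adjacent fidelity $p$, given through their quantum walk operators, the number of passes that is necessary and sufficient is of order $\lceil r(1-p)/\sqrt p\,\rceil$. For a single pass, the Zeno method is exactly optimal. We also determine, up to one logarithm, the number of walk steps needed with $k$ passes. The same method shows that following a ground state along a path of length $L$ with gap $\Delta$ takes time $\Omega(L^2/(k\Delta))$ in the worst case. For monotone schedules this is tight, and it improves the known bound $\Omega(L/\Delta)$ quadratically in $L$. Finally, two passes always suffice if the transitions and unnormalized weights of the chains are available.
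\end{abstract}


\maketitle

\section{Introduction}

Annealing is the standard way to reach a complicated probability distribution from a simple one. One chooses Markov chains $P_0,\ldots,P_r$ whose stationary distributions $\pi_0,\ldots,\pi_r$ change gradually and runs them one after another. A chain that has been left is never needed again. This matters when the chains come from a stream of data, or from a control parameter that is swept in one direction.

The quantum version of the task is to turn the quantum sample $\ket{\pi_0}=\sum_x\sqrt{\pi_0(x)}\ket x$ into $\ket{\pi_r}$ \cite{AT}. Let $\delta$ be a lower bound on the spectral gaps, and let $L$ be the angular length of the path of quantum samples. The Zeno method \cite{SBBK,BKS09} projects onto each quantum sample in turn, using Szegedy's quantum walks \cite{Szegedy,MNRS}. If the path is divided finely enough, it takes $O(L^2/\sqrt\delta)$ walk steps.

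Wocjan and Abeyesinghe \cite{WA} replaced the projections by amplitude amplification. Their cost is nearly linear in the length of the sequence. They also allow adjacent distributions to have a constant fidelity $p<1$, a case in which the Zeno method succeeds with exponentially small probability. The dependence on $p$ and the logarithmic factors have since been improved \cite{BKS10,YLC,CAG}.

Amplitude amplification alternates between the new chain and the old one. In the language of annealing, it reheats at every stage. It is natural to ask whether this is a convenience or the source of the speed-up. How often must a quantum sampler turn back, and what does it pay for turning back less often?

The closest earlier result is due to Boixo and Somma \cite{BS}. They proved that following the ground state of a black-box Hamiltonian with gap $\Delta$ takes time $\Omega(L/\Delta)$, and they noted that the fast methods have non-monotone schedules. Their bound is the same for all schedules, so it leaves the cost of monotone ones anywhere between $L/\Delta$ and $L^2/\Delta$. Superlinear growth in $L$ has been conjectured for plain adiabatic evolution \cite{CO}. We know of no earlier lower bound for general algorithms that depends on the number of turns.

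In this paper we answer both questions in the model of \cite{WA}, where the chains enter through controlled walk operators. We count \emph{passes}, i.e., ascending stretches of the schedule. Two numbers govern the answer:
\begin{equation}\label{eq:params}
\kappa=\frac{r(1-p)}{\sqrt p}\,,\qquad \ell=r\sqrt{\frac{1-p}{p}}\,.
\end{equation}
For $p\ge1/4$, the number $\ell$ is within a factor two of the largest possible path length.

With one pass, the best fidelity is $p^r$, which is what the Zeno method achieves. The exponential slow-down that \cite{WA} observed for that method therefore affects every monotone algorithm. For constant $p$ the fidelity remains exponentially small until the number of passes is of order $\kappa$, however many walk steps are used. Above this threshold, the optimal number of walk steps with $k$ passes is
\[
\frac{1}{\sqrt\delta}\Big(\ell+\frac{\ell^2}{k}\Big)\,,
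\]
up to constants and a factor $\log\ell$ on the first term. The Zeno method and amplitude amplification are the two ends of this curve.

We then show that the restriction to walk operators cannot be dropped. If the transitions and unnormalized weights of the chains can be called directly, a different algorithm prepares $\ket{\pi_r}$ in two passes at polynomial cost. It gives up the square-root dependence on $\delta$.

Section~\ref{sec:model} defines passes and collects what we need about quantum walks. Section~\ref{sec:prim} develops a primitive that reduces lower bounds to matrix inequalities, solves these inequalities for a family of polygons, and describes the building block of the matching algorithm. Section~\ref{sec:main} combines the primitives into the main theorem. Section~\ref{sec:adia} treats adiabatic evolution, and Section~\ref{sec:two} gives the two-pass algorithm.

\section{Quantum walks and passes}\label{sec:model}

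Let $P=(p_{xy})$ be an ergodic reversible chain on a set $\Omega$ of size $N$. Its spectral gap is one minus the second largest modulus of an eigenvalue. As in \cite{WA}, a \emph{quantum update} is any unitary $U$ on $\C^N\otimes\C^N$ with $U\ket x\ket0=\ket x\sum_y\sqrt{p_{xy}}\ket y$. Let $S$ be the swap, $\cA=\C^N\otimes\ket0$, and $\cB=U^\dagger SU\cA$. The quantum walk is the product $W=R_\cB R_\cA$ of the reflections around these subspaces.

Fix $0<p<1$ and $0<\delta\le1$. An \emph{$(r,p,\delta)$-sequence} consists of ergodic reversible chains $P_0,\ldots,P_r$ on a common set, each with a quantum update, such that all gaps are at least $\delta$ and $|\langle\pi_i|\pi_{i+1}\rangle|^2\ge p$. We write $W_i$ for the walks and $\Pi_i=\ket{\pi_i}\bra{\pi_i}$. With $\theta=\arccos\sqrt p$, the parameters (\ref{eq:params}) satisfy
\begin{equation}\label{eq:elem}
\ell=r\tan\theta\,,\qquad \kappa=\ell\sin\theta\ge r\theta^2\,,\qquad r\theta\le\ell\le2r\theta\ \mbox{ if }\theta\le\pi/3\,.
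\end{equation}

\begin{definition}[Passes]
A list of points in an interval makes at most $k$ passes if, after the left end is put in front and the right end is put behind, it changes direction at most $2(k-1)$ times. Repetitions are ignored.
\end{definition}

One pass thus means a non-decreasing list. Calls on the way back between two passes are allowed.

\begin{definition}[Walk algorithm]
A walk algorithm receives $m$ copies of $\ket{\pi_0}$. It applies controlled-$W_i^{\pm1}$ gates, interleaved with arbitrary unitaries and measurements that do not depend on the chains. The index $i$ may depend on earlier outcomes. On every branch there are at most $T$ calls, and their indices make at most $k$ passes in $[0,r]$. The algorithm has fidelity $F$ if its output $\rho$ satisfies $\bra{\pi_r}\rho\ket{\pi_r}\ge F$ for every $(r,p,\delta)$-sequence.
\end{definition}

The circuit may depend on $N$, but $m$, $T$ and $k$ may not. This is the form of the guarantee in \cite{WA}. Our upper bound uses the following known facts.

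\begin{theorem}\label{thm:known}
Let $0<\epsilon\le1/2$.
\begin{enumerate}
\item There is a circuit with $O(\delta^{-1/2}\log(1/\epsilon))$ calls to $W_i$ whose block $\Phi_i$ between all-zero ancilla states satisfies $\Phi_i\Pi_i=\Pi_i\Phi_i=\Pi_i$ and $\|\Phi_i-\Pi_i\|\le\epsilon$.
\item At the same cost, a controlled phase gate $I+(\omega-1)\Pi_i$ with $|\omega|=1$ can be applied with error $\epsilon$.
\item There is a sequence of $O(1/\sqrt p)$ phase gates around $\ket{\pi_i}$ and $\ket{\pi_{i+1}}$, depending only on $p$, that takes $\ket{\pi_i}$ to a state whose squared overlap with $\ket{\pi_{i+1}}$ is at least $1/4$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof:} For the first two items see \cite[Lemma~2 and Corollary~2]{WA} and \cite{MNRS}; we count the second register of the walk among the ancillas. The third item is the fixed-point search of \cite{YLC}.

\medskip
For the lower bound we need walks that do nothing more than a weak phase gate.

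\begin{lemma}\label{lem:walk}
Let $\pi$ have full support and $\Pi=\ket\pi\bra\pi$. There is an ergodic reversible chain with stationary distribution $\pi$ and gap $\delta$, and a quantum update for it, such that
\[
W=\Pi\otimes I+(I-\Pi)\otimes G\,.
\]
The unitary $G$ does not depend on $\pi$, and $\|G-I\|\le\sqrt{8\delta}$.
\end{lemma}
\noindent{\bf Proof:} Let the chain stay put with probability $1-\delta$ and otherwise draw a new state from $\pi$. Put $\cos\varphi=1-\delta$ and $\ket\varphi=\cos\varphi\ket0+\sin\varphi\ket1$. Consider the isometries
\[
J_0=I\otimes\ket0\,,\qquad J_1=\Pi\otimes\ket0+(I-\Pi)\otimes\ket\varphi\,,\qquad J=\sum_{x,y}\sqrt{p_{xy}}\,\ket{x}\ket y\bra x\,.
\]
The entries of $J^\dagger SJ$ are $\sqrt{p_{xy}p_{yx}}$, so $J^\dagger SJ=(1-\delta)I+\delta\Pi=J_0^\dagger J_1$. The pairs $(J_0,J_1)$ and $(J,SJ)$ have the same Gram matrix. Hence some unitary $U$ satisfies $UJ_0=J$ and $UJ_1=SJ$.

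This $U$ is a quantum update, and $\cB$ is the range of $J_1$. Multiplying the two reflections gives the claim with $G=(2\ket\varphi\bra\varphi-I)(2\ket0\bra0-I)$. This is a rotation by $2\varphi$, so $\|G-I\|=2\sin\varphi\le\sqrt{8\delta}$.

\section{Primitives}\label{sec:prim}

We write $[u]=uu^\dagger$. Inequalities between matrices refer to the semidefinite order. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
[u+v]\le(1+\epsilon)[u]+(1+1/\epsilon)[v]\qquad(\epsilon>0)\,.
\end{equation}

\subsection{Hidden states and weights}

We design hard instances in a small space $\C^{n+1}$ with basis $e_0,\ldots,e_n$ and hide that space in a large one. Let $\Omega=\{1,\ldots,M\}^2$. For each $x\le M$ choose independently a uniformly random injection $\phi_x:\{0,\ldots,n\}\to\{1,\ldots,M\}$, and put
\[
V_\phi e_j=\frac1{\sqrt M}\sum_{x=1}^M\ket{x,\phi_x(j)}\,.
\]
The isometry $V_\phi$ maps unit vectors with non-negative entries to quantum samples.

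A \emph{query} of \emph{strength} $\eta>0$ at a unit vector $\tau\in\C^{n+1}$ is a gate $I+[V_\phi\tau]\otimes(G-I)$. Here $G$ is a unitary on the other registers that is independent of $\phi$ and has $\|G-I\|\le\eta$. A \emph{query algorithm} starts with $m$ copies of $V_\phi e_0$ and interleaves queries with operations independent of $\phi$. The list of pairs $(\tau,\eta)$ on a branch is its \emph{schedule}. For a target $\tau_*$, let $\bar F$ be the limit superior, as $M\to\infty$, of the fidelity of the output with $V_\phi\tau_*$, averaged over $\phi$.

The next lemma bounds $\bar F$ by a weighted count of the values $\phi_x(j)$ on which the state depends. Such counts are familiar from Zhandry's compressed oracles \cite{Zhandry}. Ours has non-diagonal weights that move with the schedule.

\begin{lemma}\label{lem:weights}
Fix $n,m,T$, a number $\Lambda>0$, and a set of schedules of length at most $T$. Suppose that a matrix $Q\ge0$ on $\C^{n+1}$ is attached to each initial segment of these schedules, with $Q_0$ attached to the empty one, and that the following hold.
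\begin{enumerate}
\item If appending $(\tau,\eta)$ changes $Q$ to $Q'$, then $w^\dagger Q'w\le Q$ for every $w=I+(\omega-1)[\tau]$ with $|\omega|=1$ and $|\omega-1|\le\eta$.
\item The matrix of every complete schedule is at least $\Lambda[\tau_*]$.
\end{enumerate}
Then every query algorithm that follows only these schedules has $\bar F\le m\,e_0^\dagger Q_0e_0/\Lambda$.
\end{lemma}
\noindent{\bf Proof:} The choice $\omega=1$ shows that $Q'\le Q$. All matrices are therefore bounded by $Q_0$. Constants in $O(\cdot)$ will depend only on $n,m,T$ and $\|Q_0\|$.

Let $\cD_1$ be the space of functions of one injection, with the $L^2$ norm of the uniform distribution, and let $\cD=\cD_1^{\otimes M}$. We may assume that the state on each branch is pure. Left unnormalized and viewed as a function of $\phi$, it is a vector $\Psi$ in the tensor product of the workspace with $\cD$.

A vector has \emph{degree} at most $D$ if it is a sum of functions that each depend on at most $D$ of the $\phi_x$. Let $C_x$ be the projector that averages over $\phi_x$. These projectors commute, so a vector of degree at most $D$ satisfies
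\begin{equation}\label{eq:degree}
\sum_x\|(I-C_x)\Psi\|^2\le D\|\Psi\|^2\,.
\end{equation}
Let $E:\C^{n+1}\otimes\cD\to\C^\Omega\otimes\cD$ be the isometry that applies $V_\phi$ at each $\phi$. Both $E$ and $E^\dagger$ raise the degree by at most one. All states of the algorithm thus have degree at most $m+2T$.

First, we lift $Q$ to $\cD$. For $v\in\C^M$ let $v^\circ$ be $v$ with its mean subtracted from each entry. Define $K:\C^{n+1}\otimes\C^M\to\cD_1$ by
\[
K(e_j\otimes v)(\phi)=\sqrt M\,v^\circ(\phi(j))\,.
\]
The range of $K$ is orthogonal to the constants. Also $K^\dagger K(u\otimes v)=\Gamma u\otimes v^\circ$, where $\Gamma$ has diagonal entries $1$ and off-diagonal entries $-1/(M-1)$. Put $q=K(Q\otimes I)K^\dagger$ and $\hat Q=\sum_xq_x$, where $q_x$ acts on the $x$th factor of $\cD$. The map $Q\mapsto\hat Q$ is linear and preserves the order.

Second, we show that for vectors $\chi$ of degree at most $m+2T+1$,
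\begin{equation}\label{eq:intertwine}
\|\hat QE\chi-E(Q+\hat Q)\chi\|=O(M^{-1/2})\|\chi\|\,.
\end{equation}
Write $E=M^{-1/2}\sum_x\ket x\otimes E_x$, where the isometry $E_x$ replaces $e_j$ by $\ket{\phi_x(j)}$. On the constant function $1\in\cD_1$ we have
\[
E_x(u\otimes1)=\frac1{\sqrt M}\sum_y\ket y\otimes K(u\otimes\ket y)+\frac{\sum_ju_j}{M}\sum_y\ket y\otimes1\,.
\]
The last term has norm $O(M^{-1/2})\|u\|$. The operator $q_x$ annihilates it, and it replaces $u$ by $Q\Gamma u$ in the first term. Hence $Y_x=q_xE_x-E_x(Q+q_x)$ satisfies $\|Y_xC_x\|=O(M^{-1/2})$. Moreover $\|Y_x\|=O(1)$. Since $q_{x'}$ commutes with $E_x$ for $x'\ne x$, the square of the left side of (\ref{eq:intertwine}) is
\[
\frac1M\sum_x\|Y_x\chi\|^2\le\frac2M\sum_x\big(\|Y_xC_x\chi\|^2+\|Y_x(I-C_x)\chi\|^2\big)\,.
\]
By (\ref{eq:degree}) this is $O(1/M)\|\chi\|^2$, which proves (\ref{eq:intertwine}).

Third, we follow the algorithm. Single out one register $\C^\Omega$ and write $\Psi=E\chi+\Psi_\perp$ with $\chi=E^\dagger\Psi$. Since $E^\dagger\Psi_\perp=0$, eq.~(\ref{eq:intertwine}) gives
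\begin{equation}\label{eq:split}
\Psi^\dagger\hat Q\Psi=\chi^\dagger Q\chi+\chi^\dagger\hat Q\chi+\Psi_\perp^\dagger\hat Q\Psi_\perp+O(M^{-1/2})\|\Psi\|^2\,.
\end{equation}
Call the sum of $\Psi^\dagger\hat Q\Psi$ over all branches, each with its current matrix, the \emph{potential}. It is zero for a state independent of $\phi$. Supplying a copy of $V_\phi e_0$ maps $\Psi$ to $E(e_0\otimes\Psi)$. By (\ref{eq:split}), the initial potential is $m\,e_0^\dagger Q_0e_0+O(M^{-1/2})$.

Operations independent of $\phi$ commute with $\hat Q$ and preserve the potential. A query fixes $\Psi_\perp$ and applies $I+[\tau]\otimes(G-I)$ to $\chi$. When $Q$ is replaced by $Q'$ at the same time, the first term of (\ref{eq:split}) does not increase, by condition~1 in an eigenbasis of $G$. The next two terms do not increase either, because this unitary commutes with $\hat Q'$ and $\hat Q'\le\hat Q$.

Finally, apply (\ref{eq:split}) to the output register. The average fidelity is the sum of $\chi^\dagger[\tau_*]\chi$ over the branches. By condition~2, the final potential is at least $\Lambda$ times this sum, up to $O(M^{-1/2})$. Letting $M\to\infty$ proves the lemma.

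\begin{cor}\label{cor:reduce}
Let $\tau_0=e_0,\tau_1,\ldots,\tau_r=\tau_*$ be non-negative unit vectors with $\tau_i^\dagger\tau_{i+1}\ge\sqrt p$. A walk algorithm with fidelity $F$ gives a query algorithm with $\bar F\ge F$, in which each call to $W_i^{\pm1}$ becomes a query of strength $\sqrt{8\delta}$ at $\tau_i$.
\end{cor}
\noindent{\bf Proof:} Let $\ket{\pi_i}=V_\phi\tau_i$, and mix each $\pi_i$ with a fraction $\xi>0$ of the uniform distribution. By the Cauchy--Schwarz inequality, adjacent overlaps are then at least $(1-\xi)\sqrt p+\xi\ge\sqrt p$. Lemma~\ref{lem:walk} provides an $(r,p,\delta)$-sequence with
\[
W_i=(I\otimes G)\big(I+\Pi_i\otimes(G^\dagger-I)\big)\,.
\]
The inverse and the controlled versions have the same form. The fidelity is continuous in $\xi$, and we let $\xi\to0$.

\subsection{Weights on a polygon}

Fix $0<\vartheta\le\pi/2$ and put $c=\cos\vartheta$, $s=\sin\vartheta$. Define $t_0=e_0$ and, for $1\le j\le n$,
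\[
t_j=c\,t_{j-1}+s\,e_j\,,\qquad f_j=s\,t_{j-1}-c\,e_j\,.
\]
The \emph{polygon} has corners $t_0,\ldots,t_n$. Its $j$th side consists of the vectors $\cos\sigma\,t_{j-1}+\sin\sigma\,e_j$ with $0\le\sigma\le\vartheta$, so each side leads into a new dimension. All its points are non-negative. Passes refer to the position along the polygon.

For every $j$, the vectors $f_1,\ldots,f_j,t_j,e_{j+1},\ldots,e_n$ form an orthonormal basis. The plane of the $j$th side has the projector
\[
I_j=[t_{j-1}]+[e_j]=[t_j]+[f_j]\,.
\]
During a pass, amplitude in $f_j$ has been left behind, while amplitude in $e_j$ can still be picked up. Our weights reflect this. They also grow exponentially along the polygon, as in the estimates of Combes and Thomas \cite{CT}.

\begin{lemma}\label{lem:corners}
Let $c>0$ and $\tau_*=t_n$. Suppose that all queries are at corners and make at most $k$ passes. Then for every $0<\nu<1$,
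\[
\bar F\le m\,\beta^{2(k-1)}\big(1-\nu(1-c)\big)^n\,,\qquad\beta=1+\frac{2\nu c}{(1+c)(1-\nu)}\,.
\]
If $k=1$, then $\bar F\le m\,c^{2n}$.
\end{lemma}
\noindent{\bf Proof:} For $0<\mu<1$ put $z=1/(1-\mu)$ and
\[
A_j(\alpha,\gamma)=\alpha\sum_{i\le j}z^i[f_i]+z^j[t_j]+\gamma\sum_{i>j}z^i[e_i]\,.
\]
This matrix commutes with $[t_j]$, and $e_0^\dagger A_0e_0=1$. The two expressions for $I_j$ give
\begin{equation}\label{eq:diff}
z^{-j}(A_{j-1}-A_j)=(1-\alpha)[f_j]+(\gamma-1)[e_j]-\mu[t_{j-1}]\,.
\end{equation}
Apply (\ref{eq:CS}) to $s\,t_{j-1}=f_j+c\,e_j$ with $\epsilon=c$, and to $f_j=s\,t_{j-1}-c\,e_j$ with $\epsilon=c/(1-c)$. This yields
\begin{equation}\label{eq:updown}
(1-c)[t_{j-1}]\le[f_j]+c[e_j]\,,\qquad[f_j]\le(1+c)[t_{j-1}]+c[e_j]\,.
\end{equation}
Take $\mu=\nu(1-c)$ and $\nu'=\mu/(1+c)$, and set
\[
A_j^+=A_j(1-\nu,1+\nu c)\,,\qquad A_j^-=A_j(1-\nu',1-\nu'c)\,.
\]
By (\ref{eq:diff}) and (\ref{eq:updown}), $A_j^+\le A_{j-1}^+$ and $A_{j-1}^-\le A_j^-$. Corresponding parameters of $A_j^+$ and $A_j^-$ differ by $2\nu c/(1+c)$, and all four are at least $1-\nu$. Hence $A_j^\pm\le\beta A_j^\mp$.

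Start with $Q_0=A_0^+$. After a query at $t_j$, with $h$ changes of direction so far, use $\beta^{-h}A_j^+$ if $h$ is even and $\beta^{-h}A_j^-$ if $h$ is odd. Each matrix commutes with the current query and is at most the preceding matrix. Thus condition~1 of Lemma~\ref{lem:weights} holds. Adding a final move to $t_n$ shows that the last matrix is at least $\beta^{-2(k-1)}z^n[t_n]$. This proves the first claim.

For $k=1$ take $\alpha=0$, $\gamma=1+c^2/\epsilon$ and $\mu=s^2/(1+\epsilon)$. Then (\ref{eq:diff}) is non-negative by (\ref{eq:CS}), and the same argument gives $\bar F\le m(1-\mu)^n$. Now let $\epsilon\to0$.

\medskip
Queries inside a side can carry the state across it with less loss. The next lemma shows that this costs constant strength per side.

\begin{lemma}\label{lem:sides}
Let $\tau_*=t_n$. Suppose that the queries lie anywhere on the polygon, make at most $k$ passes, and have total strength at most $\Sigma$. Then
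\[
\bar F\le m\,6^{k-1}\exp\big(-s^2(n-10\Sigma)/4\big)\,.
\]
\end{lemma}
\noindent{\bf Proof:} Take $\mu=s^2/4$ and $z=1/(1-\mu)$. Then $z\le4/3$ and $s^2/4\le\ln z\le s^2/3$. For $1\le j\le n$ and $0\le u\le2$, define
\begin{eqnarray*}
B_j(u)&=&\frac12\sum_{i<j}z^i[f_i]+z^{j-1}\big(I_j+u[e_j]\big)+3\sum_{i>j}z^{i-1}[e_i]\,,\\
D_j&=&\sum_{i<j}z^i[f_i]+z^jI_j+\sum_{i>j}z^i[e_i]\,.
\end{eqnarray*}
Define also $B_{n+1}(2)=\frac12\sum_iz^i[f_i]+z^n[t_n]$. We need three properties.

(i) For a query $w$ of strength $\eta$ on side $j$,
\[
w^\dagger B_j\big(u/(1+\eta)\big)w\le(1+2\eta s^2)B_j(u)\,.
\]
Indeed, $w$ is the identity outside the plane of that side, and $w^\dagger e_j=ae_j+bt_{j-1}$ with $|a|\le1$ and $|b|\le\eta s$. So (\ref{eq:CS}) gives $[w^\dagger e_j]\le(1+\eta)([e_j]+\eta s^2[t_{j-1}])$, and the claim follows from $u\le2$.

(ii) We always have $B_{j+1}(2)\le zB_j(u)$, and $B_{j+1}(2)\le B_j(u)$ if $u\ge1$. The two matrices agree outside the plane of side $j$. In that plane they are $z^j(I_j-\frac12[f_j])$ and $z^{j-1}(I_j+u[e_j])$, which gives the first inequality. For $u\ge1$,
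\[
z^{-j}\big(B_j(u)-B_{j+1}(2)\big)\ge\tfrac12[f_j]+(1-2\mu)[e_j]-\tfrac14[f_j+ce_j]\ge0
\]
by (\ref{eq:CS}) with $\epsilon=1$.

(iii) The matrix $D_j$ commutes with all queries on side $j$. Since $D_j=A_j(1,1)$, eq.~(\ref{eq:diff}) gives $D_{j-1}\le D_j$. Comparing coefficients gives $D_j\le2B_j(u)$ and $B_j(2)\le3D_j$.

Assign $t_0$ to side $1$ and every other corner $t_j$ to side $j$. The list of sides queried makes at most $k$ passes. Start with $Q_0=B_1(2)$, so that $e_0^\dagger Q_0e_0=1$. While ascending, keep a multiple of some $B_j(u)$, using (i) for a query and (ii) to advance by one side. While descending, keep a multiple of $D_j$. Switch between the two by (iii). In each case divide by the factor in the inequality used. Condition~1 of Lemma~\ref{lem:weights} then holds.

It remains to multiply these factors, including those of a final ascent to $B_{n+1}(2)$. The turns contribute at most $6^{k-1}$, and the queries at most $e^{2s^2\Sigma}$. The factor $z$ in (ii) is needed only when $u$ has fallen from $2$ to below $1$. This requires queries of total strength more than $\ln2$ since $u$ was last reset, so it happens at most $\Sigma/\ln2$ times. Condition~2 therefore holds with
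\[
\Lambda=6^{-(k-1)}e^{-2s^2\Sigma}z^{\,n-\Sigma/\ln2}\,.
\]
The claim follows because $2+1/(3\ln2)<10/4$.

\medskip
We also need a bound that holds for any number of passes. For constant overlap it is of the same order as the bound in \cite{BS}.

\begin{lemma}\label{lem:linear}
Let $\vartheta=\pi/2$ and $m=1$, and let $\tau_*$ lie in the second half of the last side. Suppose that all queries are at points with $\sin\sigma\cos\sigma\le\zeta$ and have total strength at most $\Sigma$. If $\bar F\ge0.9$, then $\Sigma\ge n/(6\zeta)$.
\end{lemma}
\noindent{\bf Proof:} Here $t_j=e_j$. Let $Q_0=\sum_j4^j[e_j]$. For a query $w$ of strength $\eta$ on side $j$, the matrix $Q_0^{1/2}wQ_0^{-1/2}-w$ is supported on the entries $(j,j-1)$ and $(j-1,j)$. Both have modulus at most $\eta\zeta$. Thus $w^\dagger Q_0w\le e^{2\eta\zeta}Q_0$, and we divide the current matrix by $e^{2\eta\zeta}$ at each query. Furthermore,
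\[
[\tau_*]\le(\tau_*^\dagger Q_0^{-1}\tau_*)\,Q_0\le\tfrac52\,4^{-n}Q_0\,.
\]
Lemma~\ref{lem:weights} gives $0.9\le\frac524^{-n}e^{2\zeta\Sigma}$, which implies $2\zeta\Sigma\ge n/3$.

\subsection{Bridges}

A \emph{bridge} from $a$ to $b$ is a unitary $Z$ with $|\bra{\pi_b}\bra0Z\ket{\pi_a}\ket0|^2\ge1/4$. Theorem~\ref{thm:known} gives a bridge between adjacent chains. When the steps are small, a coherent form of the Zeno method gives a long bridge that never turns back.

\begin{lemma}\label{lem:zeno}
Let $a_0<\cdots<a_b$ be indices such that consecutive quantum samples have angle at most $\vartheta\le1/2$. There is a circuit $Z$ with $O(b/\sqrt\delta)$ calls, in non-decreasing order, such that
\[
|\bra{\pi_{a_b}}\bra0Z\ket{\pi_{a_0}}\ket0|\ge1-\tfrac32b\vartheta^2\,.
\]
\end{lemma}
\noindent{\bf Proof:} Apply the circuits for $\Phi_{a_1},\ldots,\Phi_{a_b}$ with $\epsilon=1/2$, each on new ancillas. Write $\Phi_{a_j}\cdots\Phi_{a_1}\ket{\pi_{a_0}}=\alpha_j\ket{\pi_{a_j}}+\ket{\xi_j}$ with $\ket{\xi_j}\perp\ket{\pi_{a_j}}$. Then $\|\xi_{j+1}\|\le(\vartheta+\|\xi_j\|)/2$, so $\|\xi_j\|\le\vartheta$ by induction. Consequently $|\alpha_{j+1}|\ge|\alpha_j|\cos\vartheta-\vartheta\|\xi_j\|\ge|\alpha_j|-\frac32\vartheta^2$.

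\medskip
We cross a bridge by the alternating measurements of Marriott and Watrous \cite{MW}; a variant is used for paths of eigenstates in \cite{BKS10}. A \emph{round} applies $Z$ and measures the projector onto $\ket{\pi_b}\ket0$. If this fails, it applies $Z^\dagger$ and measures the projector onto $\ket{\pi_a}\ket0$. Each measurement is one controlled phase gate.

\begin{lemma}\label{lem:rounds}
With exact phase gates, $B$ consecutive bridges are crossed within $60B$ rounds with probability at least $0.95$.
\end{lemma}
\noindent{\bf Proof:} Let $y\ge1/4$ be the squared overlap of $\ket{\pi_a}\ket0$ and $Z^\dagger\ket{\pi_b}\ket0$. The measurements preserve the plane of these two vectors. The first round succeeds with probability $y$, and each later round with probability $2y(1-y)$. The expected number of rounds per bridge is thus at most $1+1/(2y)\le3$. Markov's inequality gives the claim.

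\section{Quantum sampling with few passes}\label{sec:main}

The primitives now determine the cost of a walk algorithm as a function of its number of passes.

\begin{theorem}\label{thm:main}
Let $\kappa$ and $\ell$ be as in eq.~(\ref{eq:params}).
\begin{enumerate}
\item For any $T$, a walk algorithm with one pass has $F\le mp^r$. With $k$ passes, and for every $0<\nu<1$, it has
\[
F\le m\exp\Big(-\nu(1-\sqrt p)\,r\Big(1-\frac{4(k-1)}{(1-\nu)\kappa}\Big)\Big)\,.
\]
\item Let $\ell\ge8$. Every walk algorithm with $m=1$ and $F\ge0.9$ has
\[
k\ge\frac\kappa{16}\qquad\mbox{and}\qquad T=\Omega\Big(\frac{\ell+\ell^2/k}{\sqrt\delta}\Big)\,.
\]
\item Let $\ell\ge8$. There is an absolute constant $C$ such that, for every integer $k\ge C\kappa$, some walk algorithm with $m=1$, at most $k$ passes and $F\ge0.9$ has
\[
T=O\Big(\frac{\ell\log\ell+\ell^2/k}{\sqrt\delta}\Big)\,.
\]
\end{enumerate}
\end{theorem}
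\noindent{\bf Proof:} \emph{Part 1.} Apply Corollary~\ref{cor:reduce} and Lemma~\ref{lem:corners} to the corners of the polygon with $n=r$ and $\vartheta=\theta$, and use $1+x\le e^x$.

\medskip
\emph{Part 2.} Suppose that $k<\kappa/16$, so that $\kappa>16$. Then $(1-\sqrt p)r\ge1/2$. This is clear for $p\le1/4$, and otherwise $(1-\sqrt p)r\ge\kappa/3$. Part~1 with $\nu=1/2$ gives $F\le e^{-1/8}<0.9$. Hence $k\ge\kappa/16$.

Put $\Sigma=T\sqrt{8\delta}$. We must show that $\Sigma=\Omega(\ell+\ell^2/k)$.

Let first $p\le1/4$. Choose $\sigma\in[\pi/4,\pi/2)$ with $\sin\sigma\cos\sigma=\sqrt p$. Take $n=r$, $\tau_0=e_0$ and $\tau_j=\cos\sigma\,e_{j-1}+\sin\sigma\,e_j$. Adjacent overlaps are at least $\sqrt p$, so Lemma~\ref{lem:linear} gives $\Sigma\ge r/(6\sqrt p)\ge\ell/6$. This suffices, because here $k\ge\kappa/16=\Omega(\ell)$.

Now let $p>1/4$, and put $L=r\theta\ge\ell/2\ge4$. For an integer $g\le r$ and an angle $\vartheta\le\min\{g\theta,\pi/2\}$, take the polygon with $n=\lfloor r/g\rfloor\ge r/(2g)$ sides. Divide each side into $g$ equal steps and repeat the last point until there are $r+1$ vectors. Corollary~\ref{cor:reduce} applies to this sequence.

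The choice $\vartheta=\pi/2$ and $g=\lceil\pi/(2\theta)\rceil\le\pi/\theta$, together with Lemma~\ref{lem:linear} for $\zeta=1/2$, gives $\Sigma\ge L/(6\pi)$. This settles the case $k>L/80$.

For $k\le L/80$ choose instead
\[
g=\Big\lceil\frac{64k}{r\theta^2}\Big\rceil\le\frac{80k}{r\theta^2}\,,\qquad\vartheta=g\theta\le1\,.
\]
The first inequality uses $k\ge\kappa/16\ge r\theta^2/16$. We have $g\le1/\theta\le r$ and
\[
n\sin^2\vartheta\ge\frac r{2g}\cdot\frac{g^2\theta^2}2\ge16k\,.
\]
If $\Sigma\le n/20$, Lemma~\ref{lem:sides} gives $F\le6^{k-1}e^{-2k}<0.9$. Therefore $\Sigma>n/20\ge L^2/(3200k)$.

\medskip
\emph{Part 3.} We describe the algorithms with exact phase gates. Each uses $O(\ell)$ of them. By Theorem~\ref{thm:known}, they can be implemented with $O(\ell\log\ell/\sqrt\delta)$ calls in total, at a loss of at most $0.05$ in fidelity.

If $\theta>1/2$, apply Lemma~\ref{lem:rounds} to the $r$ bridges between adjacent chains. This takes $O(r/\sqrt p)$ phase gates. In this range $r/\sqrt p=O(\kappa)$ and $\kappa\le\ell$, so the numbers of passes and of calls are as claimed.

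If $\theta\le1/2$, put $L=r\theta$ and $h=\min\{k/C,L/2\}$. Then $h\ge r\theta^2$ by (\ref{eq:elem}). Let $g=\lfloor h/(r\theta^2)\rfloor$, and keep only every $g$th chain together with the last one. By the triangle inequality, consecutive angles are at most $\vartheta=g\theta$, where $h/(2L)\le\vartheta\le h/L\le1/2$. The number $n=\lceil r/g\rceil\le2L/\vartheta$ of steps satisfies
\[
n\le4L^2/h\,,\qquad n\vartheta^2\le2h\,.
\]
For $h\le1/60$, apply Lemma~\ref{lem:zeno} to all $n$ steps. This needs one pass and no phase gates, and the fidelity is at least $0.95^2>0.9$.

For $h>1/60$, cut the steps into groups of at most $b=\lfloor1/(3\vartheta^2)\rfloor\ge1/(6\vartheta^2)$. Lemma~\ref{lem:zeno} turns them into $B\le1+12h\le72h$ bridges, to which we apply Lemma~\ref{lem:rounds}. Each round descends at most once. The number of passes is thus at most $60B+1\le k$, provided that $C\ge4380$. The bridges use $O(Bb/\sqrt\delta)$ calls, and $Bb\le96L^2/h$.

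In both cases the number of calls outside the phase gates is $O(L^2/(h\sqrt\delta))$. Since $L^2/h=O(\ell+\ell^2/k)$, the theorem follows.

\medskip
Projecting onto $\ket{\pi_1},\ldots,\ket{\pi_r}$ in turn succeeds with probability at least $p^r$. So for $m=1$ the one-pass bound is attained in the limit of many calls. For fixed $p$ and $\epsilon$, Part~1 also shows that with $k\le(1/4-\epsilon)\kappa$ passes, constant fidelity requires $2^{\Omega(r)}$ copies of $\ket{\pi_0}$. The hard sequence satisfies $\pi_i\le\pi_{i+1}/p$ pointwise, so the usual warm-start condition of classical annealing does not help.

\section{Adiabatic evolution}\label{sec:adia}

We now turn to the continuous-time model of \cite{BS}. A path of Hamiltonians $H(x)$, $0\le x\le L$, has gap $\Delta$ and a ground state $\ket{\psi(x)}$ that moves at unit speed. A protocol starts in $\ket{\psi(0)}$, possibly with ancillas, and evolves for a time $t_{\max}$ under $H(x(t))+H_D(t)$. The schedule $x(t)$ and the driving term $H_D$ may depend on $L$, $\Delta$ and the dimension, but not on the path. The norm of $H_D$ is unrestricted.

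\begin{cor}
Let $k\le L/64$. Suppose that in every dimension some protocol with time $t_{\max}$ and at most $k$ passes reaches $\ket{\psi(L)}$ with fidelity $0.9$ for all paths. Then
\[
t_{\max}\ge\frac{L^2}{1280\,k\Delta}\,.
\]
\end{cor}
\noindent{\bf Proof:} Take the polygon with $n=\lfloor L^2/(32k)\rfloor\ge L^2/(64k)$ sides and $\vartheta=L/n\le1$. Then $n\sin^2\vartheta\ge16k$. Let $\tau(x)$ be its point at arc length $x$, and put $H(x)=\Delta(I-[V_\phi\tau(x)])$.

We discretize by random sampling, as in \cite{BCSWW}. In the interaction picture of $H_D$, the Hamiltonian has norm $\Delta$. Divide the time into $T$ equal slices. In each slice, freeze the Hamiltonian at a uniformly random moment of that slice. The resulting channel agrees with the true one to first order in each slice. The total error is therefore $O(\Delta^2t_{\max}^2/T)$, uniformly in $H_D$ and in the dimension. Fix $T$ so that the fidelity changes by less than $1/2$.

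Up to known unitaries, each slice is a query of strength $\Delta t_{\max}/T$. These queries make at most $k$ passes. If $\Delta t_{\max}\le n/20$, Lemma~\ref{lem:sides} gives $0.4\le6^{k-1}e^{-2k}\le e^{-2}$, which is false.

\medskip
For $k=1$ this matches the cost $O(L^2/\Delta)$ of phase randomization \cite{BKS09}. Thus no monotone method improves on that cost when only the length and the gap are known. The hard path has corners, and faster monotone schedules can exist under bounds on higher derivatives \cite{JRS}.

\section{Two passes with quantum updates}\label{sec:two}

Suppose now that we may call $U_i^{\pm1}$ itself. Suppose also that we can coherently evaluate a weight $q_i(x)$ equal to $\pi_i(x)$ times an unknown constant. Both count as calls to chain $i$.

The algorithm builds a superposition of histories of Neal's linked importance sampler \cite{Neal}. It then erases the history by inverting the sampler that runs in the opposite direction, in the manner of Bennett \cite{Bennett}. Inverting a descending process gives a second ascending pass.

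\begin{theorem}
Let $\epsilon>0$ and $d=\lceil8\ell^2/(\delta\epsilon^2)\rceil$. With the access just described, there is a circuit with two passes and $O(rd)$ calls that, for every $(r,p,\delta)$-sequence, takes $\ket{\pi_0}\ket0$ to within distance $\epsilon$ of $\ket{\pi_r}\ket0$.
\end{theorem}
\noindent{\bf Proof:} Let $\mu_i$ be the law of a stationary trajectory ${\bf x}=(x_1,\ldots,x_d)$ of $P_i$. Register $i$ will hold such a trajectory together with the weights $q_i(x_1),\ldots,q_i(x_d)$. Write $\ket{\mu_i}$ for the corresponding quantum sample. It is obtained reversibly from $\ket{\pi_i}$ with $O(d)$ calls to chain $i$.

Put $g=\sqrt{\pi_{i+1}/\pi_i}$. The forward circuit $\cF_i$ reads ${\bf x}$ from register $i$ and prepares the quantum sample of the following experiment. Draw $a\le d$ with probability proportional to $g(x_a)$, and draw $b\le d$ uniformly. Then write into register $i+1$ a trajectory ${\bf y}$ drawn from $\mu_{i+1}$ conditioned on $y_b=x_a$.

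By reversibility, ${\bf y}$ is generated by running $P_{i+1}$ in both directions from position $b$. The values $g(x_a)$ are needed only up to a common factor. We get them from the stored weights $q_i(x_a)$ by computing, and later uncomputing, $q_{i+1}(x_a)$. Hence $\cF_i$ makes $O(d)$ calls, all to chain $i+1$.

The reverse circuit $\cR_i$ is the mirror image. It reads ${\bf y}$, draws $b$ proportionally to $1/g(y_b)$ and $a$ uniformly, and writes ${\bf x}$ into register $i$. It uses the same registers for $a$ and $b$ as $\cF_i$, and it calls only chain $i$.

To compare the two, let $c=\langle\pi_i|\pi_{i+1}\rangle$ and
\[
X=\frac1{cd}\sum_ag(x_a)\,,\qquad Y=\frac1{cd}\sum_b\frac1{g(y_b)}\,,\qquad
\Xi=\frac{\mu_i({\bf x})\,\mu_{i+1}({\bf y})\,1_{x_a=y_b}}{c\,d^2\sqrt{\pi_i(x_a)\pi_{i+1}(x_a)}}\,.
\]
Multiplying the probabilities in each experiment shows that $\cF_i\ket{\mu_i}$ has amplitudes $\sqrt{\Xi/X}$, and that $\cR_i\ket{\mu_{i+1}}$ has amplitudes $\sqrt{\Xi/Y}$. Under $\pi_i$, the function $g/c$ has mean $1$ and variance $c^{-2}-1\le(1-p)/p$. Its correlation after $j$ steps is at most $(1-\delta)^j$. Therefore
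\[
\big\|\sqrt{\Xi/X}-\sqrt\Xi\big\|^2=\mathbb E_{\mu_i}(1-\sqrt X)^2\le\mathbb E_{\mu_i}(1-X)^2\le\frac{2(1-p)}{p\,\delta d}\le\frac{\epsilon^2}{4r^2}\,.
\]
The same bound holds for $Y$. So $\cR_i^\dagger\cF_i$ takes $\ket{\mu_i}$ to within $\epsilon/r$ of $\ket{\mu_{i+1}}$, with the other registers empty. The product over all $i$ takes $\ket{\mu_0}$ to within $\epsilon$ of $\ket{\mu_r}$.

It remains to reorder this product. Give each $i$ its own index and scratch registers. For $j>i$, the circuits $\cR_i^\dagger$ and $\cF_j$ then share at most register $i+1$. Both use it only as a control in the computational basis, so they commute. Consequently,
\[
(\cR_{r-1}^\dagger\cF_{r-1})\cdots(\cR_0^\dagger\cF_0)=(\cR_{r-1}^\dagger\cdots\cR_0^\dagger)(\cF_{r-1}\cdots\cF_0)\,.
\]
We first build $\ket{\mu_0}$ from $\ket{\pi_0}$, then apply the right side, and finally reduce $\ket{\mu_r}$ to $\ket{\pi_r}$. The chains are called in the order $0,1,\ldots,r,0,1,\ldots,r$.

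\bigskip
{\it Conclusions and Discussions}.--- For algorithms built from walk operators, the worst-case advantage of amplitude amplification over the Zeno effect comes from turning back. A number of passes of order $\kappa$ is needed for any success, and beyond that, $k$ passes divide the Zeno cost by $k$ until it becomes nearly linear. The bounds on $T$ agree up to constants for $C\kappa\le k\le\ell/\log\ell$, and up to a factor $\log\ell$ for larger $k$. They are worst-case bounds for black-box walks, and they make no claim about special sequences such as Gibbs distributions of a fixed Hamiltonian. With access to updates and weights, two passes suffice at a cost linear in $1/\delta$. We do not know whether one pass suffices in that model, or whether a bounded number of passes is compatible with a cost proportional to $1/\sqrt\delta$.

\begin{thebibliography}{99}

\bibitem{AT} D.~Aharonov and A.~Ta-Shma, \emph{Adiabatic quantum state generation and statistical zero knowledge}, Proc.\ 35th STOC, 20 (2003).

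\bibitem{SBBK} R.~D.~Somma, S.~Boixo, H.~Barnum, and E.~Knill, \emph{Quantum simulations of classical annealing processes}, Phys.\ Rev.\ Lett.\ {\bf 101}, 130504 (2008).

\bibitem{BKS09} S.~Boixo, E.~Knill, and R.~D.~Somma, \emph{Eigenpath traversal by phase randomization}, Quantum Inf.\ Comput.\ {\bf 9}, 833 (2009).

\bibitem{Szegedy} M.~Szegedy, \emph{Quantum speed-up of Markov chain based algorithms}, Proc.\ 45th FOCS, 32 (2004).

\bibitem{MNRS} F.~Magniez, A.~Nayak, J.~Roland, and M.~Santha, \emph{Search via quantum walk}, SIAM J.\ Comput.\ {\bf 40}, 142 (2011).

\bibitem{WA} P.~Wocjan and A.~Abeyesinghe, \emph{Speed-up via quantum sampling}, Phys.\ Rev.\ A {\bf 78}, 042336 (2008), arXiv:0804.4259.

\bibitem{BKS10} S.~Boixo, E.~Knill, and R.~D.~Somma, \emph{Fast quantum algorithms for traversing paths of eigenstates}, arXiv:1005.3034 (2010).

\bibitem{YLC} T.~J.~Yoder, G.~H.~Low, and I.~L.~Chuang, \emph{Fixed-point quantum search with an optimal number of queries}, Phys.\ Rev.\ Lett.\ {\bf 113}, 210501 (2014).

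\bibitem{CAG} A.~Cornelissen, S.~Apers, and S.~Gribling, \emph{Improved quantum volume estimation with transducers and amortized quantum walks}, arXiv:2609.40217 (2026).

\bibitem{BS} S.~Boixo and R.~D.~Somma, \emph{Necessary condition for the quantum adiabatic approximation}, Phys.\ Rev.\ A {\bf 81}, 032308 (2010), arXiv:0911.1362.

\bibitem{CO} T.~D.~Cohen and H.~Oh, \emph{Corrections to adiabatic behavior for long paths}, arXiv:2405.10294 (2024); T.~D.~Cohen, H.~Oh, and V.~Wang, \emph{Numerical study of computational cost of maintaining adiabaticity for long paths}, arXiv:2412.08626 (2024).

\bibitem{Zhandry} M.~Zhandry, \emph{How to record quantum queries, and applications to quantum indifferentiability}, Proc.\ CRYPTO 2019, 239 (2019).

\bibitem{CT} J.~M.~Combes and L.~Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Commun.\ Math.\ Phys.\ {\bf 34}, 251 (1973).

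\bibitem{MW} C.~Marriott and J.~Watrous, \emph{Quantum Arthur--Merlin games}, Comput.\ Complexity {\bf 14}, 122 (2005).

\bibitem{BCSWW} D.~W.~Berry, A.~M.~Childs, Y.~Su, X.~Wang, and N.~Wiebe, \emph{Time-dependent Hamiltonian simulation with $L^1$-norm scaling}, Quantum {\bf 4}, 254 (2020).

\bibitem{JRS} S.~Jansen, M.-B.~Ruskai, and R.~Seiler, \emph{Bounds for the adiabatic approximation with applications to quantum computation}, J.\ Math.\ Phys.\ {\bf 48}, 102111 (2007).

\bibitem{Neal} R.~M.~Neal, \emph{Estimating ratios of normalizing constants using linked importance sampling}, arXiv:math/0511216 (2005).

\bibitem{Bennett} C.~H.~Bennett, \emph{Logical reversibility of computation}, IBM J.\ Res.\ Dev.\ {\bf 17}, 525 (1973).

\end{thebibliography}

\end{document}
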